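\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}

\title{\Large\bf A Short Proof for Distribution-constrained Stopping\\
of the Brownian Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be an atomless probability measure on $[0,\infty)$, and let $M$ be
the running maximum of a Brownian motion $B$. Deng and Zhang showed that,
among stopping times with law $\mu$, the expectation $\E[M_\tau]$ is
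maximized by the time at which $B-M$ reaches a boundary determined by a
variational inequality. We give a short, self-contained proof of this theorem,
which like theirs needs no moment assumption.

The proof rests on two inclusions between events, both seen by reading the
Brownian path backwards. They lead to the law of the hitting time and to its
optimality without dynamic programming, Lagrange multipliers, or convergence
of approximating boundaries. They also yield the wellposedness of the
variational inequality, with no doubling of variables.
\end{abstract}

\section{Introduction}

Consider a Brownian motion $B$, started at zero, with respect to a filtration
$(\cF_t)$ that satisfies the usual conditions. Write
\[
 M_t:=\max_{0\le s\le t}B_s,\qquad Y_t:=B_t-M_t\le0.
\]
Given an atomless probability measure $\mu$ on $[0,\infty)$, the problem is to
find a stopping time that attains
\begin{equation}\label{eq:problem}
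 \sup_{\tau\sim\mu}\E[M_\tau].
\end{equation}

Optimal stopping with a prescribed law was treated by dynamic programming in
Bayraktar and Miller \cite{BM} and K\"allblad \cite{Kal}. Problem
\eqref{eq:problem} is due to Beiglb\"ock, Eder, Elgert and Schmock \cite{BEES}.
Assuming a finite moment of order $3/2$, they deduced from a monotonicity
principle that there is an optimizer of the form
\[
 \tau_b:=\inf\{t>0:Y_t\le b(t)\},\qquad\inf\varnothing:=\infty,
\]
with $b$ upper semicontinuous.

Deng and Zhang \cite{DZ} identified the boundary and removed the moment
condition. Put $p(t):=\mu((t,\infty))$. They proved that (i) a variational
inequality with obstacle $p$ is well posed, and its solution is the value $V$
of a time-reversed stopping problem; (ii) the boundary $\hat b$ of the set
$\{V=p\}$ satisfies $\tau_{\hat b}\sim\mu$; (iii) $\tau_{\hat b}$ attains
\eqref{eq:problem}. Their proof of (i) uses dynamic programming and the theorem
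of sums. For (ii) they establish a second comparison principle, in a rough
domain, and a left regularity property of $\hat b$. For (iii) they construct
Lagrange multipliers for a discrete Snell envelope and pass to the limit with
a stability theorem of Klump and Kolb \cite{KK}.

Our contribution is a simpler proof of all three statements. For a stopping
time $\rho$, let
\[
 F^\rho(t,x):=\Pbb(\rho>t,\ Y_t>x),\qquad t\ge0,\ x\le0.
\]
A pathwise argument (Lemma~\ref{lem:reversal}) shows that $F^\rho\le V$ for
every $\rho\sim\mu$, and that $V$ is a uniform limit of functions $F^\rho$
belonging to threshold rules on time grids. Two one-sided estimates then give
$F^{\tau_{\hat b}}=V$. Since $\E[M_\rho]$ is an increasing functional of
$F^\rho$, optimality follows. The only outside tools in this argument are the
Markov property and the Cameron--Martin formula.

Several ingredients come from earlier work, mostly on the inverse first-passage
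problem. The threshold rules are those of Anulova \cite{An}. For unreflected
Brownian motion, Ekstr\"om and Janson \cite{EJ} found the time-reversed stopping
problem and the analogue of estimate \eqref{eq:sandwich} below. They obtain it
by matching two recursions, and then appeal to Anulova's compactness theorem;
both steps are avoided here. The route to optimality through the inequality
$F^\rho\le F^{\tau_{\hat b}}$ is that of Deng and Huang
\cite[Remark~2.12]{DH}, who treat the unreflected process under a first moment
assumption. Stochastic ordering is also the main tool for uniqueness in
\cite{KK,KS}. Identity \eqref{eq:dual} is the pathwise form of the duality
between reflected and absorbed Brownian motion \cite{Sieg}, and our use of it
is in the spirit of the time-reversal arguments for Root's embedding in
\cite{COT,BCGH}. In Section~\ref{sec:law}, the countable set of test points
plays the role of the landmarks of Chen, Cheng, Chadam and Saunders
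\cite{CCCS}, and the small drift is borrowed from \cite[Lemma~4.3]{BEES}.
The uniqueness proof adapts the two-sided bounds of Berestycki, Brunet, Nolen
and Penington \cite[Section~4.1]{BBNP}. No result of these papers is assumed.

\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:main} contains the statements. Sections~\ref{sec:well},
\ref{sec:law} and \ref{sec:opt} prove (i), (ii) and (iii). The complete proof
of the optimality theorem consists of Sections~\ref{sec:reversal},
\ref{sec:law} and \ref{sec:opt-proof}. Section~\ref{sec:pde} serves only to
identify $V$ with the solution of the variational inequality.

\section{Main results}\label{sec:main}

Throughout, $p:[0,\infty)\to[0,1]$ is continuous and nonincreasing, with
$p(0)=1$. Only the optimality statements require $p$ to be the survival
function of a probability measure on $[0,\infty)$, that is, $p(t)\to0$.

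\subsection{Wellposedness of the variational inequality}

With $\cL:=\partial_t-\frac12\partial_{xx}$, the variational inequality is
\begin{equation}\label{eq:VI}
 \max\{\cL U,\ U-p(t)\}=0,\qquad U(0,x)=1,\qquad U(t,0)=0,
 \qquad t>0,\ x<0.
\end{equation}
Let $W$ be a Brownian motion and $\sigma^x:=\inf\{s\ge0:x+W_s=0\}$. The
time-reversed stopping problem is
\begin{equation}\label{eq:V}
 V(t,x):=\inf_{0\le\theta\le t}
 \E\bigl[p(t-\theta)\1_{\{\theta<\sigma^x\}}\bigr],\qquad t\ge0,\ x\le0,
\end{equation}
where $\theta$ ranges over the stopping times of the augmented filtration of
$W$. For $t>0$ put $H(t,x):=\Pbb(\sigma^x>t)=2\Phi(-x/\sqrt t)-1$, with $\Phi$
the standard normal distribution function. We use the notion of solution of
\cite[Definition~2.4]{DZ}.

\begin{definition}\label{def:visc}
An admissible viscosity solution of \eqref{eq:VI} is a bounded continuous
function $U$ on $([0,\infty)\times(-\infty,0])\setminus\{(0,0)\}$ that takes
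the initial and boundary values in \eqref{eq:VI} and has the following
properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $pH\le U\le\min\{p,H\}$ for $t>0$.
\item If $\varphi\in C^{1,2}$ and $U-\varphi$ has an interior local maximum
(respectively minimum), then $\max\{\cL\varphi,U-p\}\le0$ (respectively
$\ge0$) at that point.
\end{enumerate}
\end{definition}

Define the contact set, its boundary and the candidate stopping time by
\begin{gather*}
 \cS:=\{(t,x):t>0,\ x\le0,\ V(t,x)=p(t)\},\\
 \hat b(t):=\sup\{x:(t,x)\in\cS\},\qquad \hat\tau:=\tau_{\hat b},
\end{gather*}
with $\sup\varnothing:=-\infty$. The three theorems below are Theorems~2.6,
2.11 and 2.12 of \cite{DZ}.

\begin{theorem}\label{thm:well}
The function $V$ is the unique admissible viscosity solution of \eqref{eq:VI}.
Moreover:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $V(t,\cdot)$ is nonincreasing and tends to $p(t)$ at $-\infty$;
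\item $\cS$ is closed in $(0,\infty)\times(-\infty,0]$ and equals
$\{(t,x):t>0,\ x\le\hat b(t)\}$;
\item $\hat b$ is upper semicontinuous and $\hat\tau$ is a stopping time.
\end{enumerate}
\end{theorem}

\subsection{Recovery of the law}

\begin{theorem}\label{thm:law}
For all $t\ge0$ and $x\le0$,
\[
 \Pbb(\hat\tau>t)=p(t),\qquad \Pbb(\hat\tau>t,\ Y_t>x)=V(t,x).
\]
\end{theorem}

\subsection{Optimality of the construction}

\begin{theorem}\label{thm:main}
Let $\mu$ be an atomless probability measure on $[0,\infty)$ and let
$p(t)=\mu((t,\infty))$. Then $\hat\tau\sim\mu$, and every $(\cF_t)$-stopping
time $\rho\sim\mu$ satisfies
\[
 \E[M_\rho]\le\E[M_{\hat\tau}],
\]
where both sides may be infinite.
\end{theorem}

The same method proves the following extension, which is derived formally in
\cite[Remark~2.13]{DZ}.

\begin{corollary}\label{cor:general}
Suppose in addition that $\mu$ has a finite first moment. Let
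$h\in C^2((-\infty,0])$ have a bounded nondecreasing second derivative, and
let $c\ge h'(0)$. Then $\hat\tau$ maximizes $\E[cM_\rho+h(Y_\rho)]$ over all
stopping times $\rho\sim\mu$.
\end{corollary}

\section{Proof of the wellposedness}\label{sec:well}

\subsection{Properties of the time-reversed stopping problem}
\label{sec:reversal}

A \emph{grid} is a set $\pi=\{0=t_0<t_1<\cdots\}$ with $t_k\to\infty$. Put
\[
 \omega_\pi:=\sup_{k\ge0}\bigl(p(t_k)-p(t_{k+1})\bigr).
\]
Since $p$ is uniformly continuous, any finite set of times lies in grids with
arbitrarily small $\omega_\pi$. Given $\pi$, let
\[
 \tau^\pi:=\inf\{t_k:k\ge1,\ Y_{t_k}\le\beta_k\},\qquad F^\pi:=F^{\tau^\pi},
\]
where the thresholds $\beta_k\in[-\infty,0]$ are chosen successively so that
$\Pbb(\tau^\pi>t_k)=p(t_k)$. This is possible because $Y_{t_k}$ has no atoms,
so that $\beta\mapsto\Pbb(\tau^\pi>t_{k-1},\,Y_{t_k}>\beta)$ goes continuously
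from $p(t_{k-1})$ to $0$ on $[-\infty,0]$. By construction,
\begin{equation}\label{eq:gridlaw}
 p(s)\le\Pbb(\tau^\pi>s)\le p(s)+\omega_\pi,\qquad s\ge0.
\end{equation}

\begin{lemma}\label{lem:reversal}
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\rho$ is a stopping time, $\kappa\ge0$, and
$\Pbb(\rho>s)\le p(s)+\kappa$ for all $s\ge0$, then $F^\rho\le V+\kappa$.
\item For every grid $\pi$,
\begin{equation}\label{eq:sandwich}
 V\le F^\pi\le V+\omega_\pi.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t\ge0$ and $x\le0$. In \eqref{eq:V} it suffices to use stopping times with
finitely many values. Indeed, rounding $\theta$ up to
$t\wedge(\lceil n\theta\rceil/n)$ does not increase the indicator, and $p$ is
uniformly continuous. We may also take $W_s:=B_{t-s}-B_t$, $0\le s\le t$. Set
\[
 \xi_r:=x+W_{t-r}=x+B_r-B_t,\qquad 0\le r\le t,
\]
so that $\xi_t=x$. Since $Y_r-\xi_r=-\max_{[0,r]}\xi$, we have
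\begin{equation}\label{eq:dual}
 Y_r>\xi_r\quad\Longleftrightarrow\quad\xi<0\ \text{on }[0,r].
\end{equation}
For a stopping time $\rho$ of $(\cF_r)$ and a finitely valued stopping time
$\theta\le t$ of $W$, consider the event
\[
 E:=\{\rho>t-\theta\}\cap\{\theta<\sigma^x\}
   =\{\rho>t-\theta\}\cap\{\xi<0\text{ on }[t-\theta,t]\}.
\]
The event $\{\theta=s<\sigma^x\}$ is determined by the increments of $B$ on
$[t-s,t]$. It is therefore independent of $\{\rho>t-s\}\in\cF_{t-s}$. Summing
over the values $s$ of $\theta$ gives
\begin{equation}\label{eq:switch}
 \Pbb(E)=\E\bigl[q(t-\theta)\1_{\{\theta<\sigma^x\}}\bigr],
 \qquad q(r):=\Pbb(\rho>r).
\end{equation}

(a) By \eqref{eq:dual} with $r=t$, we have $\{\rho>t,\,Y_t>x\}\subseteq E$ for
every $\theta$. Apply \eqref{eq:switch} and take the infimum over $\theta$.

(b) The upper bound follows from (a) and \eqref{eq:gridlaw}. For the lower
bound take $\rho=\tau^\pi$. Let $\lambda$ be the largest $t_k\in(0,t]$ with
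$\xi_{t_k}\le\beta_k$, and let $\lambda=0$ if there is none. Then
$\theta:=t-\lambda$ is a finitely valued stopping time of $W$. We claim that,
for this $\theta$,
\[
 E\subseteq\{\tau^\pi>t,\ Y_t>x\}.
\]
On $E$ we have $\tau^\pi>\lambda$ and $\xi<0$ on $[\lambda,t]$. If
$\lambda=t_k>0$, then $Y_\lambda>\beta_k\ge\xi_\lambda$, so $\xi<0$ on
$[0,\lambda]$ by \eqref{eq:dual}. In either case $\xi<0$ on $[0,t]$, and hence
$Y>\xi$ on $[0,t]$ by \eqref{eq:dual} again. In particular $Y_t>x$, and
$Y_{t_j}>\xi_{t_j}>\beta_j$ for every $t_j\in(\lambda,t]$. This proves the
claim. Now \eqref{eq:switch} and \eqref{eq:gridlaw} give
$F^\pi(t,x)\ge\Pbb(E)\ge V(t,x)$.
\end{proof}

\begin{lemma}\label{lem:basic}
The function $V$ is continuous except at $(0,0)$, takes the initial and
boundary values in \eqref{eq:VI}, and satisfies $pH\le V\le\min\{p,H\}$ for
$t>0$. Assertions \textup{(i)--(iii)} of Theorem~\ref{thm:well} hold.
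\end{lemma}

\begin{proof}
The initial and boundary values are immediate. The choices $\theta=0$ and
$\theta=t$ give the upper bound on $V$, and every payoff in \eqref{eq:V} is at
least $p(t)\1_{\{\sigma^x>t\}}$. These bounds give the limit in (i), and $V$
inherits monotonicity in $x$ from $F^\pi$ through \eqref{eq:sandwich}. Next,
\[
 |F^\pi(t,x)-F^\pi(t',x')|\le|p(t)-p(t')|+\omega_\pi
 +\Pbb\bigl(\{Y_t>x\}\mathbin{\triangle}\{Y_{t'}>x'\}\bigr).
\]
Letting $\omega_\pi\to0$ gives the same bound for $V$, without the term
$\omega_\pi$. If $(t,x)\ne(0,0)$, then $\Pbb(Y_t=x)=0$, so the last term tends
to zero as $(t',x')\to(t,x)$. Thus $V$ is continuous at $(t,x)$.

Continuity and (i) imply (ii), and a function with closed hypograph is upper
semicontinuous. Finally, $\hat\tau=\inf\{t>0:Z_t=0\}$ for the continuous
adapted process
\begin{equation}\label{eq:Z}
 Z_t:=p(t)-V(t,Y_t)\ge0,\qquad t>0.
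\end{equation}
The first zeros of $Z$ in $[1/n,\infty)$ are stopping times and decrease to
$\hat\tau$, which is therefore a stopping time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:well}}\label{sec:pde}

It remains to prove the viscosity inequalities and uniqueness. Given a grid
$\pi$, put
\[
 \phi_k(t,x):=\Pbb(\tau^\pi>t_k,\ Y_t>x),\qquad t\ge t_k,\ x\le0.
\]
This function is continuous except at $(0,0)$, vanishes at $x=0$, and is at
most $p(t_k)$. As $Y$ is a reflected Brownian motion, for $t>s$ we have
\[
 \Pbb(Y_t>x\mid\cF_s)
 =\Phi\Bigl(\frac{Y_s-x}{\sqrt{t-s}}\Bigr)
 -\Phi\Bigl(\frac{Y_s+x}{\sqrt{t-s}}\Bigr).
\]
Hence $\phi_0=H$, and $\phi_k$ is smooth with $\cL\phi_k=0$ for $t>t_k$. By the
choice of the thresholds,
\begin{equation}\label{eq:cut}
 F^\pi=\phi_k\ \text{ for }t_k\le t<t_{k+1},\qquad
 F^\pi(t_{k+1},\cdot)=\min\{\phi_k(t_{k+1},\cdot),\,p(t_{k+1})\}.
\end{equation}

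\medskip
\noindent\emph{Step 1: existence.}
By \eqref{eq:cut}, in the sense of distributions on
$(0,\infty)\times(-\infty,0)$,
\[
 \cL F^\pi=\sum_{k\ge1}(\phi_k-\phi_{k-1})(t_k,x)\,\delta_{t_k}(dt)\,dx\le0.
\]
This measure is carried by $\{F^\pi=p\}\subseteq\{V\ge p-\omega_\pi\}$. Letting
$\omega_\pi\to0$, we obtain $\cL V\le0$ everywhere and $\cL V=0$ in the open set
$\{V<p\}$, as distributions. On compact subsets of these regions, fine
mollifications of $V$ satisfy the same relations classically and converge
uniformly to $V$. Viscosity inequalities are preserved under locally uniform
limits \cite[Section~6]{CIL}, so both relations hold in the viscosity sense.
Since $V\le p$, this is Definition~\ref{def:visc}(ii).

\medskip
\noindent\emph{Step 2: uniqueness.}
Let $U$ be an admissible viscosity solution. We show by induction on $k\ge1$
that
\begin{equation}\label{eq:trap}
 F^\pi(t_k,\cdot)-\omega_\pi\le U(t_k,\cdot)\le F^\pi(t_k,\cdot).
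\end{equation}
At time $t_1$ we have $F^\pi=\min\{p,H\}$ and $pH\ge H-\omega_\pi$, so
\eqref{eq:trap} follows from Definition~\ref{def:visc}(i). Assume it at time
$t_k$. On the strip $[t_k,t_{k+1})\times(-\infty,0]$ define, for
$\varepsilon>0$,
\[
 \chi:=\varepsilon\Bigl(x^2+2t+\frac1{t_{k+1}-t}\Bigr),\qquad
 \psi^+:=\phi_k+\chi,\qquad\psi^-:=\phi_k-\omega_\pi-\chi.
\]
Then $\cL\psi^+>0>\cL\psi^-$ in the interior, and
$\psi^-\le p(t_k)-\omega_\pi\le p(t)$. The inequalities $\psi^-<U<\psi^+$ hold
at $t=t_k$, at $x=0$, and wherever $-x$ is large or $t$ is close to $t_{k+1}$.

If $U-\psi^+$ were positive somewhere, it would have an interior maximum, and
Definition~\ref{def:visc}(ii) would give $\cL\psi^+\le0$ there. If $U-\psi^-$
were negative somewhere, it would have an interior minimum with
$U<\psi^-\le p$, and we would get $\cL\psi^-\ge0$ there. Both are impossible.
Letting $\varepsilon\to0$ and then $t\uparrow t_{k+1}$ gives
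$\phi_k-\omega_\pi\le U\le\phi_k$ at time $t_{k+1}$. Together with $U\le p$ and
\eqref{eq:cut}, this is \eqref{eq:trap} for $k+1$.

By \eqref{eq:trap} and \eqref{eq:sandwich}, $|U-V|\le\omega_\pi$ at all
positive grid times. Every $t>0$ belongs to grids with arbitrarily small
$\omega_\pi$, so $U=V$.\qed

\section{Proof of the law recovery}\label{sec:law}

We prove Theorem~\ref{thm:law}. Fix $t>0$. By continuity of the process $Z$ in
\eqref{eq:Z},
\begin{equation}\label{eq:survive}
 \{\hat\tau>t\}=\{Z>0\text{ on }(0,t]\}=\{Y>\hat b\text{ on }(0,t]\}.
\end{equation}

\medskip
\noindent\emph{Step 1: $\Pbb(\hat\tau>t)\le p(t)$.}
Let $0<a<t$ and let $\pi$ contain $a$ and $t$. Since $F^\pi(t_k,y)=p(t_k)$ for
$y\le\beta_k$, estimate \eqref{eq:sandwich} shows that
$Z_{\tau^\pi}\le\omega_\pi$ whenever $\tau^\pi<\infty$. Therefore
\[
 \Pbb\Bigl(\min_{[a,t]}Z>\omega_\pi\Bigr)
 \le\Pbb\bigl(\tau^\pi\notin(a,t]\bigr)=1-p(a)+p(t).
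\]
As $\omega_\pi\to0$, the left side tends to
$\Pbb(\min_{[a,t]}Z>0)\ge\Pbb(\hat\tau>t)$. Now let $a\downarrow0$.

\medskip
\noindent\emph{Step 2: $F^{\hat\tau}(t,x)\ge V(t,x)$.}
Since $V\le p$, we may assume $p(t)>0$. Then $\hat b<0$ on $(0,t]$, because
$V(s,0)=0<p(s)$ there. Choose a countable dense set of points $(s_i,y_i)$ in
$\cS\cap\{(s,y):s\le t\}$, which may be empty. If a grid $\pi$ contains $s_i$,
then by \eqref{eq:sandwich}
\[
 \Pbb(\tau^\pi>s_i,\ Y_{s_i}>y_i)\ge V(s_i,y_i)=p(s_i)=\Pbb(\tau^\pi>s_i),
\]
so $Y_{s_i}>y_i$ almost surely on $\{\tau^\pi>t\}$. Taking a grid that contains
$s_1,\dots,s_n$, we get
\[
 V(t,x)\le F^\pi(t,x)\le\Pbb(Y_t>x,\ Y_{s_i}>y_i\text{ for all }i\le n).
\]
Let $n\to\infty$. This gives $V(t,x)\le\Pbb(A)$ for
$A:=\{Y_t>x,\ Y_{s_i}>y_i\text{ for all }i\}$. By density and continuity of the
path, $Y\ge\hat b$ on $(0,t]$ on the event $A$.

A small drift makes this inequality strict. Replacing $B_s$ by
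$B_s+\varepsilon s$, with $\varepsilon>0$, turns
$Y_s=\min_{r\le s}(B_s-B_r)$ into
\[
 Y^\varepsilon_s:=\min_{0\le r\le s}\bigl(B_s-B_r+\varepsilon(s-r)\bigr)\ge Y_s.
\]
If the minimum is attained at $r=s$, then $Y_s^\varepsilon=0$; otherwise
$Y^\varepsilon_s>Y_s$. As $\hat b<0$, on $A$ we thus have
$Y^\varepsilon>\hat b$ on $(0,t]$ and $Y^\varepsilon_t>x$. By
\eqref{eq:survive} and the Cameron--Martin formula,
\[
 V(t,x)\le\Pbb\bigl(Y^\varepsilon>\hat b\text{ on }(0,t],\ Y^\varepsilon_t>x\bigr)
 =\E\bigl[e^{\varepsilon B_t-\varepsilon^2t/2}\,
          \1_{\{\hat\tau>t,\,Y_t>x\}}\bigr].
\]
The right side tends to $F^{\hat\tau}(t,x)$ as $\varepsilon\to0$.

\medskip
\noindent\emph{Step 3: conclusion.}
Letting $x\to-\infty$ in Step~2 and using Step~1, we obtain
$\Pbb(\hat\tau>t)=p(t)$ for $t>0$, and then for $t=0$ by right continuity.
Lemma~\ref{lem:reversal}(a) now gives $F^{\hat\tau}\le V$, so
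$F^{\hat\tau}=V$ for $t>0$. At $t=0$ both functions equal $\1_{\{x<0\}}$.\qed

\section{Proof of the optimality}\label{sec:opt}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:opt-proof}

Theorem~\ref{thm:law} gives $\hat\tau\sim\mu$. If $\rho\sim\mu$ is a stopping
time, then by Lemma~\ref{lem:reversal}(a) and Theorem~\ref{thm:law},
\begin{equation}\label{eq:dom}
 F^\rho\le V=F^{\hat\tau}.
\end{equation}
Fix $\delta>0$. The variable
$\zeta_k:=\max_{0\le u\le\delta}(B_{k\delta+u}-B_{k\delta})$ is independent of
$\cF_{k\delta}$ and has the law of $M_\delta$, and
\[
 M_{(k+1)\delta}-M_{k\delta}=(Y_{k\delta}+\zeta_k)^+
 =\int_{-\infty}^0\1_{\{Y_{k\delta}>x\}}\1_{\{\zeta_k>-x\}}\,dx.
\]
Multiply by $\1_{\{\rho>k\delta\}}$, sum over $k\ge0$ and take expectations.
With $\rho_\delta:=\delta\lceil\rho/\delta\rceil$, Tonelli's theorem gives
\[
 \E[M_{\rho_\delta}]
 =\sum_{k\ge0}\int_{-\infty}^0F^\rho(k\delta,x)\,\Pbb(M_\delta>-x)\,dx.
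\]
The same formula holds for $\hat\tau$. Hence, by \eqref{eq:dom} and the strong
Markov property at $\hat\tau$,
\[
 \E[M_\rho]\le\E[M_{\rho_\delta}]\le\E[M_{\hat\tau_\delta}]
 \le\E[M_{\hat\tau+\delta}]\le\E[M_{\hat\tau}]+\E[M_\delta].
\]
All these inequalities hold in $[0,\infty]$, and
$\E[M_\delta]=\sqrt\delta\,\E[M_1]\to0$ as $\delta\to0$.\qed

\subsection{Proof of Corollary~\ref{cor:general}}

Let $\rho\sim\mu$. We have $dY=dB-dM$, and $dM$ is carried by $\{Y=0\}$. Apply
It\^o's formula up to $\rho\wedge T$, take expectations, and let $T\to\infty$.
The limit is justified because $h''$ is bounded and
$\E[\sup_{t\le\rho}B_t^2]\le4\E[\rho]<\infty$. The result is
\[
 \E[cM_\rho+h(Y_\rho)]=h(0)+(c-h'(0))\,\E[M_\rho]
 +\frac12\int_0^\infty\E\bigl[h''(Y_t)\1_{\{\rho>t\}}\bigr]\,dt.
\]
The second term is maximized by $\hat\tau$, by Theorem~\ref{thm:main}. So is
the third, by \eqref{eq:dom} and the identity
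\[
 \E\bigl[h''(Y_t)\1_{\{\rho>t\}}\bigr]
 =h''(-\infty)\,p(t)+\int_{-\infty}^0F^\rho(t,x)\,dh''(x),
\]
in which $dh''$ is a finite nonnegative measure.\qed

\begin{thebibliography}{99}

\bibitem{An} S.~V. Anulova.
Markov times with given distribution for a Wiener process.
\emph{Theory Probab. Appl.} 25 (1980), 362--366.

\bibitem{BCGH} J.~Backhoff-Veraguas, A.~M.~G. Cox, A.~Grass and M.~Huesmann.
Switching identities by probabilistic means. arXiv:2002.12840.

\bibitem{BM} E.~Bayraktar and C.~W. Miller.
Distribution-constrained optimal stopping.
\emph{Math. Finance} 29 (2019), 368--406.

\bibitem{BEES} M.~Beiglb\"ock, M.~Eder, C.~Elgert and U.~Schmock.
Geometry of distribution-constrained optimal stopping problems.
\emph{Probab. Theory Related Fields} 172 (2018), 71--101.

\bibitem{BBNP} J.~Berestycki, \'E.~Brunet, J.~Nolen and S.~Penington.
A free boundary problem arising from branching Brownian motion with selection.
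arXiv:2005.09384.

\bibitem{CCCS} X.~Chen, L.~Cheng, J.~Chadam and D.~Saunders.
Existence and uniqueness of solutions to the inverse boundary crossing problem
for diffusions. \emph{Ann. Appl. Probab.} 21 (2011), 1663--1693.

\bibitem{COT} A.~M.~G. Cox, J.~Ob\l\'oj and N.~Touzi.
The Root solution to the multi-marginal embedding problem: an optimal stopping
and time-reversal approach.
\emph{Probab. Theory Related Fields} 173 (2019), 211--259.

\bibitem{CIL} M.~G. Crandall, H.~Ishii and P.-L. Lions.
User's guide to viscosity solutions of second order partial differential
equations. \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.

\bibitem{DH} S.~Deng and D.~Huang.
Distribution-constrained optimal multiple stopping: the Root-type solution.
arXiv:2608.27374.

\bibitem{DZ} S.~Deng and X.~Zhang.
Distribution-constrained maximum stopping of maximum type. arXiv:2610.01585.

\bibitem{EJ} E.~Ekstr\"om and S.~Janson.
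The inverse first-passage problem and optimal stopping.
\emph{Ann. Appl. Probab.} 26 (2016), 3154--3177.

\bibitem{Kal} S.~K\"allblad.
A dynamic programming principle for distribution-constrained optimal stopping.
\emph{Ann. Appl. Probab.} 32 (2022).

\bibitem{KK} A.~Klump and M.~Kolb.
Uniqueness of the inverse first-passage time problem and the shape of the
Shiryaev boundary. \emph{Theory Probab. Appl.} 67 (2023).

\bibitem{KS} A.~Klump and M.~Savov.
Conditions for existence and uniqueness of the inverse first-passage time
problem applicable for L\'evy processes and diffusions.
\emph{Ann. Appl. Probab.} 35 (2025), 1791--1827.

\bibitem{Sieg} D.~Siegmund.
The equivalence of absorbing and reflecting barrier problems for stochastically
monotone Markov processes. \emph{Ann. Probab.} 4 (1976), 914--924.

\end{thebibliography}
\end{document}
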